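\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\tN}{\mathcal{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\hC}{\widehat{C}}
\DeclareMathOperator{\mean}{E}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Shared Noise: A Simple Proof of the Gaussian Process Limit\\ of Graph Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian processes (GPs) acquire useful kernels for graph data from wide graph neural networks. The basis of this construction is a theorem of Niu, Anitescu, and Chen: a graph convolutional network with Gaussian parameters tends to a GP as its layers widen. In this work, we prove the theorem without a central limit theorem, characteristic functions, or estimates for dependent neurons. We generate the networks of all widths from one array of Gaussian vectors, apply the law of large numbers to that array, and fix the outcome. What remains is the continuity of a few explicit maps. One further inequality lets the widths grow simultaneously at arbitrary rates. We also simplify the companion theorem on infinite depth, replacing the analysis of the arc-cosine kernel by a sign identity. The same identity proves the convergence to a unique fixed point that Niu, Anitescu, and Chen conjectured.
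\end{abstract}

\section{Introduction}
A centered Gaussian process (GP) is specified by its covariance kernel. When the data are the nodes of a graph, the kernel should reflect the edges as well as the node features. \citet{Niu2023} obtain such a kernel from the graph convolutional network (GCN) of \citet{Kipf2017}. Their main theorem (Theorem~1 there) says that a GCN with Gaussian parameters becomes a GP when its widths tend to infinity in succession, and it gives a recursion for the covariance. Their algorithms and their other theorems build on this recursion.

The obstacle in proving such a theorem is dependence. Beyond the first layer, the neurons of a finite network share random inputs, and their joint law changes with the earlier widths. Existing proofs therefore carry a probabilistic convergence statement through the layers, and at each layer they must justify a limit theorem for neurons that are only asymptotically independent.

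We take the probabilistic step out of the induction. The networks of all widths, together with the candidate limit, are written as functions of the same noise. The law of large numbers is applied only to the candidate limit, whose neurons are independent by definition. The comparison with the finite network is then deterministic.

This work makes the following contributions:
\begin{enumerate}[leftmargin=*]
\item We prove the width theorem in full from three elementary facts: linear images of Gaussian vectors are Gaussian, the matrix square root is continuous, and iid averages converge.
\item We prove the depth theorem of \citet[Theorem~4]{Niu2023} without evaluating a Gaussian integral, and we confirm the fixed-point conjecture stated after it.
\end{enumerate}
We also note that their remaining theorem on the GCN kernel, concerning universality, needs different hypotheses.

\section{Related Work}
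The GP limit for one hidden layer is due to \citet{Neal1996}. For deep networks, the shortest argument known to us takes the widths one at a time and invokes the multivariate central limit theorem (CLT) at each layer \citep{Lee2018,Jacot2018}. \citet{Hu2020} and \citet{Niu2023} follow this route for GCNs. Simultaneous limits have been established through a CLT for exchangeable arrays \citep{Matthews2018} and through characteristic functions \citep{Bracale2021}.

The work closest to ours uses the fact that a layer is exactly Gaussian given its predecessor. This observation appears in \citet{Lee2018} and underlies the study of empirical covariances by \citet{Novak2019} and \citet{Bassetti2026a}. \citet{Hanin2023} writes a layer, in law, as the square root of its conditional covariance times standard Gaussian vectors. We recall the same representation, iterated over the layers, from the large-deviation analysis of \citet{Macci2024}. \citet{Basteri2024} combine a square-root coupling with a Lipschitz estimate to obtain Wasserstein rates, and \citet{Agazzi2026} obtain rates for tensor programs. For non-Gaussian weights, \citet{Bassetti2026b} compare an average over neurons with an average over iid limits, controlling the difference through exchangeability and a moment bound.

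Neither the representation nor the comparison with iid neurons is therefore new. Our simplification is to hold the noise fixed across all widths and to run the whole induction on one outcome. We have not seen the proof given in this form.

On depth, \citet{Oono2020} explain oversmoothing in finite GCNs through the non-expansiveness of ReLU and the Perron eigenspace, and \citet{Epping2024} linearize the kernel recursion around its equilibria. Our sign identity is a two-variable form of the symmetry argument of \citet{He2015}. Our fixed-point proof replaces a coupling by the Gaussian one with the same second moments, an idea associated with the bound of \citet{Gelbrich1990}.

\section{Graph Convolutional Network under Shared Noise}
Consider a graph with $N$ nodes, a convolution matrix $A\in\real^{N\times N}$, and fixed features $X^{(0)}\in\real^{N\times d_0}$. Let $\ones\in\real^N$ be the vector of ones, and let $\phi(t)=\max(t,0)$ act entrywise. An $L$-layer GCN computes
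\begin{equation}\label{eqn:GCN}
Z^{(l)}=AX^{(l-1)}W^{(l)}+\ones b^{(l)},\qquad X^{(l)}=\phi(Z^{(l)}),\qquad l=1,\ldots,L,
\end{equation}
with $W^{(l)}\in\real^{d_{l-1}\times d_l}$ and $b^{(l)}\in\real^{1\times d_l}$. We write $z_i^{(l)}\in\real^N$ for column $i$ of $Z^{(l)}$. On positive semi-definite (PSD) matrices, define
\[
T(C)=\sigma_b^2\ones\ones^T+\sigma_w^2ACA^T,\qquad
g(K)=\mean_{z\sim\tN(0,K)}[\phi(z)\phi(z)^T],
\]
where $\sigma_b,\sigma_w\ge0$. The kernel recursion is
\begin{equation}\label{eqn:recursion}
C^{(0)}=X^{(0)}{X^{(0)}}^T/d_0,\qquad K^{(l)}=T(C^{(l-1)}),\qquad C^{(l)}=g(K^{(l)}).
\end{equation}
This covers every PSD base kernel $C^{(0)}$, since one may take $d_0=N$ and $X^{(0)}=(NC^{(0)})^{1/2}$. Matrix square roots are always the PSD ones.

\subsection{Limit in the Width}
Widths tend to infinity \emph{in succession} if $d_1\to\infty$ first, then $d_2\to\infty$, and so on, with the later widths fixed at each step. They do so \emph{simultaneously} if their minimum tends to infinity.

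\begin{theorem}\label{thm:width}
Let all parameters in~\eqref{eqn:GCN} be independent, with $b_i^{(l)}\sim\tN(0,\sigma_b^2)$ and $W_{ji}^{(l)}\sim\tN(0,\sigma_w^2/d_{l-1})$. Fix a layer $l$ and $k\le d_l$. Then $(z_1^{(l)},\ldots,z_k^{(l)})$ converges in distribution to $k$ independent $\tN(0,K^{(l)})$ vectors in each of the following regimes.
\begin{enumerate}[leftmargin=*]
\item The widths $d_1,\ldots,d_{l-1}$ tend to infinity in succession.
\item The widths $d_1,\ldots,d_{l-1}$ tend to infinity simultaneously.
\end{enumerate}
\end{theorem}

The law of these $k$ columns does not depend on $d_l,\ldots,d_L$, so part~1 contains Theorem~1 of \citet{Niu2023}. No assumption is made on $A$, and the covariances may be singular.

Proofs are collected in Appendix~\ref{sec:proofs}. For this theorem, we set the finite network beside its limit,
\[
z_i^{(l)}=T(\hC^{(l-1)})^{1/2}\xi_i^{(l)}
\qquad\text{and}\qquad
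\zeta_i^{(l)}=T(C^{(l-1)})^{1/2}\xi_i^{(l)},
\]
where $\hC^{(l)}=X^{(l)}{X^{(l)}}^T/d_l$ and the standard Gaussian vectors $\xi_i^{(l)}$ are shared by all widths. In this realization, $z_i^{(l)}\to\zeta_i^{(l)}$ almost surely.

Table~\ref{tab:tools} shows what is saved. The successive CLT argument is also brief on the page. Made complete, however, it must transport joint weak convergence through each layer, apply the CLT, and deduce independence of the new columns from their covariances. The CLT in turn needs Fourier analysis or a replacement argument. In our proof, the limit is Gaussian with independent columns by construction. The two analytic facts we use take three lines each to prove, and we include those proofs. The papers of \citet{Hanin2023} and \citet{Basteri2024} do deliver more than ours: the former treats non-Gaussian weights and convergence in function space, and the latter gives rates.

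\begin{table}[t]
\caption{Tools used in passing from one layer to the next, for Gaussian weights and finitely many inputs.}
\label{tab:tools}
\begin{center}\small
\begin{tabular}{llp{0.46\textwidth}}
\hline
Proof & Width limit & Tools\\
\hline
\citet{Niu2023} & successive & Multivariate CLT; independence from zero covariance\\
\citet{Matthews2018} & simultaneous & Cram\'er--Wold device; exchangeable CLT\\
\citet{Hanin2023} & simultaneous & Variance bounds for dependent averages; Skorokhod representation; generalized dominated convergence\\
\citet{Basteri2024} & simultaneous & Wasserstein triangle and convexity inequalities; an estimate for square roots of sample covariances\\
This work & both & Continuity and one iid average; one norm inequality in the simultaneous case\\
\hline
\end{tabular}
\end{center}
\end{table}

The architecture enters the proof only through the continuous map $T$. Hence the proof also covers GraphSAGE with mean aggregation, where $T(C)=\sigma_{w_1}^2C+\sigma_{w_2}^2ACA^T$, and GIN, where the convolution matrix alternates between $A$ and $I$.

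\subsection{Universality}
Theorem~3 of \citet{Niu2023} asserts that $K^{(l)}$ is positive definite for $l\ge3$ whenever $A$ is irreducible and non-negative and the rows of $C^{(0)}$ are pairwise linearly independent. These hypotheses do not suffice. For the graph with two nodes and one edge, the GCN normalization gives $A=\frac12\ones\ones^T$. Every $K^{(l)}$ is then a multiple of $\ones\ones^T$, even if $C^{(0)}=I$. A standard argument \citep{Du2019} yields the following substitute.

\begin{theorem}\label{thm:universality}
Let $N\ge2$ and $\sigma_w>0$, and let $A$ be invertible. If the rows of $K^{(m)}$ are pairwise linearly independent, then $K^{(l)}$ is positive definite for every $l>m$.
\end{theorem}

\subsection{Limit in the Depth}
For a covariance matrix $K$ with positive diagonal, let $\rho_{\min}(K)=\min_{x,y}K_{xy}/\sqrt{K_{xx}K_{yy}}$. We set aside the case $K^{(1)}=0$, in which every $K^{(l)}$ vanishes.

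\begin{theorem}\label{thm:depth}
Let the non-negative matrix $A$ be symmetric, irreducible, and aperiodic, with largest eigenvalue $\lambda>0$. Put $\delta=\sigma_w^2\lambda^2/2$ and suppose $K^{(1)}\ne0$.
\begin{enumerate}[leftmargin=*]
\item If $\sigma_b=0$, then some $K^{(l)}$ has positive diagonal. From the first such layer on, $\rho_{\min}(K^{(l)})$ is defined, is non-decreasing, and tends to $1$.
\item If $\delta<1$, then $K^{(l)}$ is bounded and so has a convergent subsequence.
\item If $\delta>1$ or $\sigma_b=0$, then $K^{(l)}/\delta^l\to vv^T$ for an entrywise positive vector $v$ with $Av=\lambda v$.
\end{enumerate}
\end{theorem}

This is Theorem~4 of \citet{Niu2023}, with the case $\sigma_b=0$ added to part~3. The original proof uses the arc-cosine formula, differentiates the resulting correlation map, and locates its fixed point. It also uses von Neumann's trace inequality and a separate contraction estimate orthogonal to $v$. We need none of these. A sign identity shows that the rescaled recursion is a linear iteration plus non-negative increments, and a trace bound makes the increments summable. This gives part~3, and with it the limit in part~1.

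The same identity yields the stronger form of part~2 that \citet{Niu2023} conjectured on empirical grounds.

\begin{theorem}\label{thm:fixed}
Let $A$ be any real matrix with $\delta:=\sigma_w^2\|A\|_2^2/2<1$. Then $h=T\circ g$ has exactly one PSD fixed point $K^*$, and $\|K^{(l)}-K^*\|_F=O(\delta^{l/2})$ as $l\to\infty$, for every base kernel.
\end{theorem}

\section{Conclusions}
We have shown that when GCNs of all widths are driven by the same noise, their GP limit follows from the iid law of large numbers and continuity. The argument treats successive and simultaneous limits alike and needs no non-degeneracy assumption. It does rely on Gaussian parameters, as does the original statement. The behavior of the limiting kernel in depth, including convergence to a unique fixed point for small weight variance, follows from the sign symmetry of the Gaussian law and linear algebra.

\appendix
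\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:width}}

\begin{proof}[Proof of part 1]
Recall that $\hC^{(l)}=X^{(l)}{X^{(l)}}^T/d_l$. Given the layers before $l$, the columns $z_i^{(l)}=AX^{(l-1)}W_{:i}^{(l)}+b_i^{(l)}\ones$ are linear images of independent Gaussian vectors, so they are iid $\tN(0,T(\hC^{(l-1)}))$. Take one array of independent vectors $\xi_i^{(l)}\sim\tN(0,I_N)$, with $1\le l\le L$ and $i\ge1$. For every choice of widths, the recursion
\begin{equation}\label{eqn:shared}
z_i^{(l)}=T(\hC^{(l-1)})^{1/2}\xi_i^{(l)},\qquad
\hC^{(l)}=\frac1{d_l}\sum_{i=1}^{d_l}\phi(z_i^{(l)})\phi(z_i^{(l)})^T,\qquad
\hC^{(0)}=C^{(0)},
\end{equation}
has these same conditional laws, and hence the same joint law as the network. We work with~\eqref{eqn:shared} from now on.

The vectors $\zeta_i^{(l)}=T(C^{(l-1)})^{1/2}\xi_i^{(l)}$, $i\ge1$, are iid $\tN(0,K^{(l)})$ and do not depend on the widths. By the strong law of large numbers, almost surely,
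\begin{equation}\label{eqn:lln}
M_d^{(l)}:=\frac1d\sum_{i=1}^d\phi(\zeta_i^{(l)})\phi(\zeta_i^{(l)})^T\longrightarrow C^{(l)}
\quad\text{as } d\to\infty,\quad\text{for every } l.
\end{equation}
Fix such an outcome. Suppose that $\hC^{(l-1)}\to C^{(l-1)}$ as $d_1,\ldots,d_{l-1}\to\infty$ in succession, which is trivially true for $l=1$. Continuous maps preserve each of these limits in turn. With $d_l$ fixed, \eqref{eqn:shared} therefore gives
\[
z_i^{(l)}\to\zeta_i^{(l)}\quad(i\le d_l)\qquad\text{and}\qquad \hC^{(l)}\to M_{d_l}^{(l)}.
\]
Letting $d_l\to\infty$ next, we get $\hC^{(l)}\to C^{(l)}$ from~\eqref{eqn:lln}, which closes the induction.

Thus $z_i^{(l)}\to\zeta_i^{(l)}$ almost surely. For bounded continuous $F$, bounded convergence applied to each limit gives $\mean F(z_1^{(l)},\ldots,z_k^{(l)})\to\mean F(\zeta_1^{(l)},\ldots,\zeta_k^{(l)})$.
\end{proof}

\begin{proof}[Proof of part 2]
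Fix an outcome on which~\eqref{eqn:lln} holds and also $\frac1d\sum_{i\le d}\|\xi_i^{(l)}\|^2\to N$ for every $l$. Suppose that $\hC^{(l-1)}\to C^{(l-1)}$ in the simultaneous limit. Then $Q:=T(\hC^{(l-1)})^{1/2}$ tends to $P:=T(C^{(l-1)})^{1/2}$, so $z_i^{(l)}\to\zeta_i^{(l)}$ for each $i$. For vectors $p$ and $q$, writing $pp^T-qq^T=(p-q)p^T+q(p-q)^T$ shows that
\begin{equation}\label{eqn:outer}
\|pp^T-qq^T\|_F\le\|p-q\|\,(\|p\|+\|q\|).
\end{equation}
Since $\phi$ is $1$-Lipschitz and $\phi(0)=0$, it follows that
\[
\|\hC^{(l)}-M_{d_l}^{(l)}\|_F\le\|Q-P\|_2\,(\|Q\|_2+\|P\|_2)\,\frac1{d_l}\sum_{i=1}^{d_l}\|\xi_i^{(l)}\|^2\longrightarrow0
\]
as $\min(d_1,\ldots,d_l)\to\infty$. By~\eqref{eqn:lln}, $\hC^{(l)}\to C^{(l)}$. This closes the induction, and we conclude as in part~1.
\end{proof}

For completeness, here are the classical proofs of the two facts used above.

\emph{Continuity of the square root.} Let $S_n\to S$ be PSD matrices. The roots $S_n^{1/2}$ are bounded, because $\|S_n^{1/2}\|_F^2=\tr S_n$. Every subsequential limit is PSD and has square $S$, so it equals $S^{1/2}$.

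\emph{The strong law.} Every scalar that we average has a finite fourth moment. For centered iid $Y_i$ of this kind, $\mean(\sum_{i\le d}Y_i)^4=d\mean Y_1^4+3d(d-1)(\mean Y_1^2)^2=O(d^2)$. Hence $\sum_d(\frac1d\sum_{i\le d}Y_i)^4$ has finite expectation, and its terms tend to zero almost surely.

\subsection{Proof of Theorem~\ref{thm:universality}}
The rows $r_x$ of $(K^{(m)})^{1/2}$ are pairwise linearly independent, since a relation between two of them would pass to the rows of $K^{(m)}$. If $a^TC^{(m)}a=0$, then the continuous function $\xi\mapsto\sum_xa_x\phi(r_x\cdot\xi)$ vanishes almost everywhere, and hence everywhere. For each $x$, choose a point of the hyperplane $r_x^\perp$ that lies on no other $r_y^\perp$. At that point $\phi(r_x\cdot\xi)$ is not differentiable while all the other terms are, so $a_x=0$. Thus $C^{(m)}$ is positive definite, and so is $K^{(m+1)}=\sigma_b^2\ones\ones^T+\sigma_w^2AC^{(m)}A^T$. The hypothesis now holds at $m+1$, and induction finishes the proof.\qed

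\subsection{Proof of Theorem~\ref{thm:depth}}
All inequalities between matrices or vectors below are entrywise.

\begin{lemma}\label{lem:sign}
If $(a,b)$ is a centered Gaussian pair, then $2\mean[\phi(a)\phi(b)]\ge\mean[ab]$, with equality when $a=b$.
\end{lemma}

\begin{proof}
Checking signs gives $\phi(a)\phi(b)+\phi(-a)\phi(-b)=\max(ab,0)$. The two terms on the left have the same expectation.
\end{proof}

We use the Perron--Frobenius theorem in the following form: under our hypotheses, $\lambda$ is a simple eigenvalue with a unit eigenvector $u>0$, and all other eigenvalues have smaller modulus. So the symmetric matrix $B=A/\lambda$ satisfies $\|B\|_2=1$ and $B^n\to uu^T$. For $l\ge1$, Lemma~\ref{lem:sign} and $\phi\ge0$ give
\begin{equation}\label{eqn:half}
C^{(l)}\ge0,\qquad C^{(l)}\ge\tfrac12K^{(l)},\qquad C^{(l)}_{xx}=\tfrac12K^{(l)}_{xx}.
\end{equation}
For $z\sim\tN(0,K^{(l)})$ we have $\tr(AC^{(l)}A^T)=\mean\|A\phi(z)\|^2\le\|A\|_2^2\tr C^{(l)}$. Therefore
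\begin{equation}\label{eqn:trace}
\tr K^{(l+1)}\le N\sigma_b^2+\delta\tr K^{(l)}.
\end{equation}

\begin{proof}[Proof of part 2]
For $\delta<1$, \eqref{eqn:trace} bounds the traces, and hence the PSD matrices $K^{(l)}$.
\end{proof}

\begin{proof}[Proof of part 3]
In both cases $\delta>0$, because $\sigma_b=0$ and $K^{(1)}\ne0$ force $\sigma_w>0$. Put $\kappa_l=K^{(l)}/\delta^l$. By~\eqref{eqn:trace}, $\tr\kappa_{l+1}\le\tr\kappa_l+N\sigma_b^2\delta^{-l-1}$, so $\kappa_l$ is bounded. By~\eqref{eqn:half} and $A\ge0$,
\[
R_l:=\kappa_{l+1}-B\kappa_lB\ge0\qquad(l\ge1).
\]
The numbers $u^TR_lu=u^T\kappa_{l+1}u-u^T\kappa_lu$ are non-negative and telescope. Hence $u^T\kappa_lu$ increases to a finite limit $c$, and $\sum_l\|R_l\|_F<\infty$ because $u>0$. Setting $R_0=\kappa_1$, dominated convergence for series yields
\[
\kappa_{l+1}=\sum_{j=0}^lB^{l-j}R_jB^{l-j}\longrightarrow\sum_{j=0}^\infty uu^TR_juu^T=c\,uu^T.
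\]
Finally, $c\ge u^T\kappa_2u\ge(2/\delta)\,u^TC^{(1)}u>0$, since $C^{(1)}$ is non-negative and nonzero. Take $v=\sqrt c\,u$.
\end{proof}

\begin{proof}[Proof of part 1]
By part~3, the diagonal is eventually positive and all correlations tend to $1$. For monotonicity, let $K^{(l)}$ have positive diagonal, and put $s_x=(C^{(l)}_{xx})^{1/2}$ and $\rho=\max(\rho_{\min}(K^{(l)}),0)$. By~\eqref{eqn:half} and Cauchy--Schwarz, $\rho\,ss^T\le C^{(l)}\le ss^T$. With $t=\sigma_wAs>0$, this gives
\[
\rho\,tt^T\le K^{(l+1)}\le tt^T.
\]
Moreover, $K^{(l+1)}_{xx}\ge\sigma_w^2\sum_yA_{xy}^2s_y^2>0$. Using the lower bound for the numerator of a correlation and the upper bound for its denominator, we obtain $\rho_{\min}(K^{(l+1)})\ge\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
Let $K$ and $K'$ be PSD, and take independent $z_0\sim\tN(0,K)$ and $z_0'\sim\tN(0,K')$. Having defined the law of $(z_n,z_n')$, let $(z_{n+1},z_{n+1}')$ be a centered Gaussian vector in $\real^{2N}$ whose covariance is the second-moment matrix of
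\[
\bigl(b\ones+\sigma_wA\phi(z_n),\ b\ones+\sigma_wA\phi(z_n')\bigr),
\]
where $b\sim\tN(0,\sigma_b^2)$ is independent of $(z_n,z_n')$. Then $z_n$ and $z_n'$ have covariances $h^n(K)$ and $h^n(K')$, where $h^n$ is the $n$-th iterate. Expanding the square in each coordinate and applying Lemma~\ref{lem:sign} gives $\mean\|\phi(z_n)-\phi(z_n')\|^2\le\frac12\mean\|z_n-z_n'\|^2$. Consequently,
\[
\mean\|z_{n+1}-z_{n+1}'\|^2=\sigma_w^2\mean\|A(\phi(z_n)-\phi(z_n'))\|^2\le\delta\,\mean\|z_n-z_n'\|^2.
\]
The derivation of~\eqref{eqn:trace} holds for any $A$ and any PSD starting matrix, so $\mean\|z_n\|^2$ and $\mean\|z_n'\|^2$ are bounded. By~\eqref{eqn:outer} and Cauchy--Schwarz,
\begin{equation}\label{eqn:merge}
\|h^n(K)-h^n(K')\|_F\le\mean\bigl[\|z_n-z_n'\|\,(\|z_n\|+\|z_n'\|)\bigr]=O(\delta^{n/2}).
\end{equation}
Taking $K=K^{(1)}$ and $K'=K^{(2)}$ and summing a geometric series shows that $K^{(l)}$ converges to a PSD matrix $K^*$ at the stated rate. The map $g(K)=\mean[\phi(K^{1/2}\xi)\phi(K^{1/2}\xi)^T]$, with $\xi\sim\tN(0,I_N)$, is continuous by dominated convergence. Hence $h(K^*)=K^*$. Applying~\eqref{eqn:merge} to two fixed points shows that they coincide.\qed

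\end{document}
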